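# Learning and Certifying Production Frontiers in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Machine learning versions of Data Envelopment Analysis (DEA) raise the estimated frontier above the data to avoid overfitting, but no observation shows when it has been raised too far. We resolve this difficulty under one classical assumption: the inefficiencies are independent and have non-increasing densities. These densities are unknown and may vary across units, and the inputs are arbitrary. First, we construct a structural risk minimization rule that learns the true frontier at the fast rate from any sequence of classes of finite pseudo-dimension. Its approximation factor can be made arbitrarily close to 3, which is optimal. Second, we compute by linear programming a margin that bounds the error of a DEA score with probability at least $1-2^{1-k}$, where $k$ is chosen by the analyst. This holds for every sample size, number of variables and convex technology. Third, we show that any valid confidence interval must, with high probability, contain the DEA estimate, and that the worst-case average size of our margin is optimal up to a constant independent of the dimension.

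**Keywords:** data envelopment analysis; PAC learning; structural risk minimization; finite-sample inference; production frontier

**MSC:** 90C08; 62G15; 68Q32

## 1. Introduction

Statistical learning theory evaluates a method through Probably Approximately Correct (PAC) bounds, which hold at a given sample size without knowledge of the distribution of the data. Structural Risk Minimization (SRM) uses such bounds to choose among hypothesis classes of increasing complexity (Vapnik [1]). In classification and regression, this works because the loss of a hypothesis can be observed on each example.

Frontier estimation lacks this property. An observed Decision Making Unit (DMU) can show that a candidate frontier is too low, but never that it is too high. The squared prediction error does not help, since it is minimized by the mean output and not by the maximal output.

Data Envelopment Analysis (DEA) (Charnes et al. [2]; Banker et al. [3]) avoids the difficulty by choosing the lowest admissible frontier, and is therefore biased. Guerrero et al. [4] interpreted this bias as overfitting, as did Esteve et al. [5], and proposed Data Envelopment Analysis-based Machines (DEAM). Their program has two parts: to select a polyhedral technology through SRM, and to classify DMUs as efficient through a margin. Their simulations favor DEAM over DEA. However, their generalization bound concerns the distance to a new observation and not to the true frontier, and their margin carries no probability guarantee.

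As for the statistical literature, Banker [6] showed that DEA is a maximum likelihood estimator when the inefficiency density is decreasing, and Korostelev et al. [7] found the minimax rate for convex boundaries. Confidence intervals rest on the bootstrap or on limit laws (Simar and Wilson [8]; Kneip et al. [9]; Park et al. [10]). Their justification is asymptotic and requires a smooth frontier and a regular input distribution. Finite-sample bands for convex functions are known under Gaussian noise (Dümbgen [11]; Datta et al. [12]). On the side of model selection, the oracle inequalities of Baraud et al. [13] allow one-sided errors but require a model for their distribution. Jirak et al. [14] adapt to an unknown error distribution for univariate Hölder frontiers with identically distributed errors.

Our objective is to carry out both parts of the program of [4] using only Banker's assumption. Everything rests on one consequence of it: *moving every DMU halfway to the true frontier at most doubles the expected number of DMUs above any surface.* The results are the following.

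(a) We give an SRM rule with a PAC bound on the distance to the true frontier, for arbitrary input distributions and unknown, input-dependent inefficiency distributions (Theorem 2). It includes a valid hold-out validation rule for any frontier method.

(b) We give a finite-sample confidence interval for each DEA score, with any number of inputs and outputs (Theorem 3). Its error probability depends on neither the dimension nor the number of hyperplanes. A simultaneous version encloses the whole technology (Theorem 4).

(c) We prove that every valid interval, whatever method produces it, is with high probability at least as long as the actual error of DEA (Theorem 5).

(d) We prove that, for every configuration of bounded data on $m+1$ variables, the average margin is at most of order $n^{-2/(m+2)}$ under a hazard rate condition. This is optimal up to an absolute constant (Theorem 6).

To our knowledge, no guarantee of type (a) or (b) was available in this model. Several ingredients have precedents. The rule in (a) is a penalized comparison of pairs as in [13]. Its factor 3, and the proof that this factor is optimal, parallel density estimation (Yatracos [15]; Bousquet et al. [16]). When there are no inputs, (b) reduces to the endpoint intervals of Robson and Whitlock [17] and Weissman [18]. Our conditioning lemma is a fixed-design version of the Markov property of random hulls (Baldin and Reiß [19]; Last and Molchanov [20]). Theorem 4 uses a sample compression argument (Floyd and Warmuth [21]), and Lemma 3 is a functional form of the economical coverings of Arya et al. [22].

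Section 2 fixes the model. Section 3 treats learning, Section 4 introduces the margin, and Section 5 studies its size. Sections 6 and 7 contain the discussion and the conclusions. The longer proofs are in Appendix A.

## 2. Background

This section recalls the learning bound that we need and describes the production model. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Suprema and estimators are assumed to be measurable.

### 2.1. Statistical Learning

**Definition 1 (pseudo-dimension).** *The pseudo-dimension of a class $G$ of real functions is the Vapnik–Chervonenkis (VC) dimension of the sets $\{(x,t):g(x)>t\}$, $g\in G$. Equivalently, it is that of the sets $\{(x,t):g(x)<t\}$.*

Let $P_n$ be the empirical measure of $n$ independent observations from $P$. The next result is Theorem 5.1 in Boucheron et al. [23], combined with Sauer's lemma.

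**Theorem 1 (Vapnik and Chervonenkis).** *Consider a class of sets of VC dimension at most $V$, and let $\kappa=(V\log(2n+1)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $S$ in the class satisfies $P(S)-P_n(S)\le2\sqrt{\kappa P(S)}$ and $P_n(S)-P(S)\le2\sqrt{\kappa P_n(S)}$.*

For $1<\tau\le2$, the inequality $2\sqrt{\kappa p}\le(1-1/\tau)p+\kappa\tau/(\tau-1)$ then gives

$$P(S)\le\tau P_n(S)+\frac{4\kappa}{\tau-1},\qquad P_n(S)\le\tau P(S)+\frac{4\kappa}{\tau-1}.\tag{1}$$

### 2.2. Data Envelopment Analysis (DEA)

Each DMU has a *position* $x_i$ and a real *level* $y_i$, with

$$y_i=f(x_i)-u_i,\qquad i=1,\dots,n.\tag{2}$$

Here $f$ is the frontier and $u_i\ge0$ is the inefficiency.

**Assumption 1.** *Given the positions, the $u_i$ are independent, and each has a distribution function that is concave on $[0,\infty)$.*

Thus, each $u_i$ has a non-increasing density and possibly an atom at zero. Exponential, half-normal and uniform distributions qualify, and every DMU may have its own.

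Let $\mathcal H$ be a family of real functions that is closed under adding constants. An *admissible frontier* is the pointwise infimum of a non-empty subfamily of $\mathcal H$. The enveloping functions and the minimal extrapolation estimator are

$$\mathcal E=\{a\in\mathcal H:a(x_j)\ge y_j\ \ \forall j\},\qquad\hat f(x)=\inf_{a\in\mathcal E}a(x).\tag{3}$$

If $f$ is admissible, then $\hat f\le f$. We write $D=f-\hat f$ for the error and $\hat u_i=\hat f(x_i)-y_i$ for the score of DMU $i$.

DEA is the *affine case*, in which $\mathcal H=\{x\mapsto w\cdot x+\beta:w\in W,\ \beta\in\mathbb R\}$ for a non-empty polyhedron $W\subseteq\mathbb R^m_+$. There are two main examples.

**(E1)** There is one output $y$, the vector $x$ lists $m$ inputs, and $W=\mathbb R_+^m$.

**(E2)** There are $m+1$ inputs and outputs in total, listed in a vector $z$ in which inputs have a negative sign. A closed convex technology with free disposability is an intersection of half-spaces $p\cdot z\le\beta$ with $p\ge0$ and $\|p\|_1=1$. Put $y=z^{(m+1)}$ and $x^{(j)}=z^{(m+1)}-z^{(j)}$. These half-spaces become $y\le w\cdot x+\beta$, with $W=\{w\ge0:\|w\|_1\le1\}$. Then $u_i$ is the directional distance in the direction $(1,\dots,1)$, which is the $l_\infty$ measure used in [4]. Data translated and scaled into $[0,1]^{m+1}$ have positions in $[-1,1]^m$.

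## 3. PAC Learning of the True Frontier

In this section, the pairs $(x_i,y_i)$ are independent copies of a pair $(x,y)$ with $y=f(x)-u$, and Assumption 1 holds. The function $f$ is arbitrary. The *generalization error* of a real function $g$ is

$$L(g)=P\big(|g(x)-f(x)|>u\big).\tag{4}$$

This is the probability that the score $g(x)-y$ of a new DMU has a relative error above 100%. It also controls smaller errors, because concavity gives $P(|g(x)-f(x)|>\theta u)\le L(g)/\theta$ for $0<\theta\le1$. For exponential inefficiencies with a fixed mean, as simulated in [4], $L(g)$ is of the same order as $E\min\{1,|g(x)-f(x)|\}$.

We have $L=A+L^+$, where $A(g)=P(y>g(x))$ and $L^+(g)=P(u<g(x)-f(x))$. Underestimation, measured by $A$, is observable, whereas overestimation, measured by $L^+$, is not. To detect the latter, we move each DMU halfway to $g$ and compare it with a second function $h$:

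$$B(g,h)=P\Big(\frac{y+g(x)}2>h(x)\Big).$$

**Lemma 1.** *For all $g$ and $h$,*

$$B(g,h)-2A(h)\le L^+(g)\le B(g,h)+2L^+(h).\tag{5}$$

**Proof.** Given $x$, the function $t\mapsto P(u<t\mid x)$ is non-decreasing, zero for $t\le0$ and concave for $t>0$. It is therefore subadditive on $\mathbb R$. Now $B(g,h)=P(u<f+g-2h)$ and $A(h)=P(u<f-h)$. Apply subadditivity to the identities $f+g-2h=2(f-h)+(g-f)$ and $g-f=(f+g-2h)+2(h-f)$. □

Let $G_1,G_2,\dots$ be classes with finite pseudo-dimensions $V_1,V_2,\dots$, and let $G$ be their union. Fix $\delta\in(0,1)$ and $\tau\in(1,2]$, and set

$$\gamma_j=\frac{4\big(V_j\log(2n+1)+\log(24j(j+1)/\delta)\big)}{(\tau-1)n},\qquad\gamma(g)=\min\{\gamma_j:g\in G_j\}.$$

With $A_n$ and $B_n$ denoting the empirical versions of $A$ and $B$, the *structural risk* is

$$R(g)=A_n(g)+2\gamma(g)+\sup_{h\in G}\big\{B_n(g,h)-2\tau^2A_n(h)-5\gamma(h)\big\}.\tag{6}$$

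**Theorem 2.** *Let $\hat g\in G$ minimize $R$ to within $1/n$. With probability at least $1-\delta$,*

$$L(\hat g)\le\inf_{g\in G}\big\{3\tau^4L(g)+33\gamma(g)\big\}.\tag{7}$$

**Proof.** See Appendix A. □

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

*(i) Given $M$ real-valued frontiers fitted on independent data, rule (6) selects one whose error is at most $3\tau^4$ times the smallest of their errors, plus $C\log(2M/\delta)/((\tau-1)n)$.*

*(ii) In the affine case, let $G_K$ consist of the minima of $K$ members of $\mathcal H$, and let $\tau=2$. If $f\in G_K$ for some unknown $K$, then*

$$L(\hat g)\le C\,\frac{Km\log(2K)\log(2n)+\log(1/\delta)}n.$$

**Proof.** For (i), use classes with one element, for which $V_j=0$. For (ii), the bound on intersections in Blumer et al. [24] (Lemma 3.2.3) gives $V_K\le2K(m+1)\log_2(3K)$. □

Part (i) takes $O(M^2n)$ operations and applies, for example, to a grid of DEAM hyperparameters. DEA satisfies no bound like (ii). In (E1) with $m=2$, let $x$ have a non-atomic distribution on the curve $x^{(1)}x^{(2)}=1$. Then $\hat f=-\infty$ at almost every new position, so $L(\hat f)=1$ for all $n$, even if $f$ is affine.

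The next result shows that the factor 3 is optimal, and that (ii) is optimal up to logarithms.

**Proposition 1.** *(i) For all $n$ and $\eta>0$, there are functions $g_1,g_2$ with the following property. For every rule that selects one of them, there is a distribution satisfying Assumption 1 under which $\min_jL(g_j)\le1/4+\eta$, while the selected function has error $3/4$ with probability at least $1/2-\eta$.*

*(ii) In (E1) or (E2), let $K(m+1)\le n$. Every estimator has expected error at least $(K(m+1)-1)/(8n)$ for some distribution satisfying Assumption 1 with $f\in G_K$.*

**Proof.** See Appendix A. □

## 4. A Certified Margin for DEA

Theorem 2 concerns the average DMU. We now bound the error of each individual score by a quantity computed from the data. From here on, $f$ is admissible and the positions are fixed and arbitrary. Random positions are covered by conditioning.

Fix a position $x_0$, which may be one of the $x_i$, and suppose that $\hat f(x_0)$ is finite. For $t>0$, place a virtual DMU at height $t$ above $\hat f(x_0)$, and define

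$$\overline f_t(x)=\sup\{a(x):a\in\mathcal E,\ a(x_0)=\hat f(x_0)+t\},$$

$$\underline f_t(x)=\inf\{b(x):b\in\mathcal E,\ b(x_0)\ge\hat f(x_0)+t\}.$$

The second function is the minimal extrapolation frontier of the sample enlarged by the virtual DMU.

**Definition 2 (certified margin).** *For each DMU $i$, let*

$$\varepsilon_i=\sup\Big\{t>0:\ \overline f_t(x_i)-\frac{\underline f_t(x_i)+y_i}2\ge t\Big\},\qquad\sup\emptyset=0.\tag{8}$$

*The margin of order $k$, denoted by $\varepsilon(x_0)$, is the $k$-th smallest of $\varepsilon_1,\dots,\varepsilon_n$. If $k>n$ or $\hat f(x_0)=-\infty$, both $\varepsilon(x_0)$ and $\hat f(x_0)+\varepsilon(x_0)$ are set to $+\infty$.*

Informally, DMU $i$ gives evidence against all heights above $\varepsilon_i$, and we reject a height when $k$ DMUs do so.

**Proposition 2.** *In the affine case, $\varepsilon_i$ is the optimal value, possibly infinite, of the following linear program in $t$ and the coefficients of $a,b\in\mathcal H$:*

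$$\begin{array}{lll}\text{Max}&t&\\ \text{s.t.}&a(x_j)\ge y_j,\quad b(x_j)\ge y_j,&j=1,\dots,n\\&a(x_0)=\hat f(x_0)+t,\quad b(x_0)\ge\hat f(x_0)+t,&\\&2a(x_i)-b(x_i)-y_i\ge2t,\quad t\ge0.&\end{array}\tag{9}$$

**Proof.** The extrema defining $\overline f_t$ and $\underline f_t$ are attained when finite. Hence, $t>0$ is feasible in (9) exactly when it satisfies the inequality in (8). The value $t=0$ is feasible with $a=b$ equal to an optimal DEA hyperplane at $x_0$. □

The validity of the margin depends on the following lemma. It says that, once the DMUs touching an envelope are known, the others again satisfy Assumption 1 relative to that envelope.

**Lemma 2.** *Let $\mathcal H_0\subseteq\mathcal H$ be a non-random family that is closed under adding non-negative constants and contains every $a\in\mathcal H$ with $a\ge f$. Put*

$$\mathcal E_0=\mathcal E\cap\mathcal H_0,\qquad g=\inf\mathcal E_0,\qquad J=\{j:y_j=g(x_j)\},\qquad Z=(J,(y_j)_{j\in J}).$$

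*Then $g\le f$, and $\mathcal E_0$ is determined by $Z$. If the $u_i$ are independent, then, given $Z$, the residuals $r_i=g(x_i)-y_i$, $i\notin J$, are independent. Each $r_i$ has the distribution of $u_i-e_i$ conditioned on $u_i>e_i$, where $e_i=f(x_i)-g(x_i)$. Under Assumption 1, its distribution function is continuous and is concave on $[0,\infty)$.*

**Proof.** See Appendix A. □

We can now prove the main theorem of this section.

**Theorem 3.** *Under Assumption 1, for every family $\mathcal H$, admissible frontier $f$, sample size $n$ and choice of positions,*

$$P\big(\hat f(x_0)\le f(x_0)\le\hat f(x_0)+\varepsilon(x_0)\big)\ge1-2^{1-k}.\tag{10}$$

*In particular, $P(\hat u_j\le u_j\le\hat u_j+\varepsilon(x_j))\ge1-2^{1-k}$ for each DMU $j$.*

**Proof.** Write $D=D(x_0)$. The bound can fail only if $\varepsilon(x_0)<D<\infty$. Apply Lemma 2 with $\mathcal H_0=\{a\in\mathcal H:a(x_0)\ge f(x_0)\}$, and let

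$$U=\sup\{a\in\mathcal E_0:a(x_0)=f(x_0)\}.$$

The family in braces is determined by $Z$. It is non-empty when $D>0$, so we may disregard values of $Z$ for which it is empty. Define

$$c_i=U(x_i)-g(x_i)\in[0,\infty],\qquad T_i=c_i+r_i/2,\qquad S_i=c_i+r_i,$$

where $r_i=0$ for $i\in J$. The $c_i$ are determined by $Z$.

Suppose that the bound fails. Then $U=\overline f_D$ and $g=\underline f_D$. At least $k$ indices have $\varepsilon_i<D$, and by (8) they satisfy $T_i<D$.

On the other hand, $S_i\ge D$ for all $i$. Indeed, take $a\in\mathcal E$ with $a(x_0)<f(x_0)$, and add to it the constant $f(x_0)-a(x_0)$. This gives $S_i=U(x_i)-y_i\ge f(x_0)-a(x_0)$, and we let $a(x_0)$ tend to $\hat f(x_0)$.

It follows that the indices with $T_i<D$ belong to $I=\{i\notin J:c_i<\infty\}$. Failure therefore implies $|I|\ge k$ and

$$T_{(k)}<\min_{i\in I}S_i,\tag{11}$$

where $T_{(k)}$ is the $k$-th smallest of the $T_i$, $i\in I$.

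Now condition on $Z$. The $r_i$, $i\in I$, are independent with continuous concave distribution functions. Hence, for every real $t$,

$$P(T_i<t<S_i)=P\big(t-c_i<r_i<2(t-c_i)\big)\le\tfrac12P\big(r_i<2(t-c_i)\big)=\tfrac12P(T_i<t).\tag{12}$$

Condition further on the index attaining $T_{(k)}$, on its value $t$, and on the set of the $k-1$ indices with $T_i<t$. The residuals of these $k-1$ indices remain independent, each conditioned only on $T_i<t$. Event (11) requires $S_i>t$ for all of them. By (12), this has probability at most $2^{-(k-1)}$. □

For example, $k=6$ gives a confidence level above 96.8% in every dimension. The bound cannot be improved. If all positions equal $x_0$, then $\varepsilon_i=\max_jy_j-y_i$, and failure means $u_{(1)}>u_{(k)}/2$. For identically distributed uniform inefficiencies and $k\le n$, this has probability exactly $2^{1-k}$.

**Remark 1.** Monotonicity is needed only approximately, and only near zero. Suppose that the $u_i$ are independent with densities satisfying $p_i(v)\le\Lambda p_i(u)$ for $0<u\le v\le u^*$. Suppose also that some $a\in\mathcal H$ with $a\ge f$ has $a(x_0)=f(x_0)$. Then $e_i\le c_i$, so $T_i<t\le u^*/2$ forces $u_i<u^*$. For such $t$, (12) holds with $\Lambda/(1+\Lambda)$ in place of $1/2$. The failure probability is therefore at most

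$$\Big(\frac\Lambda{1+\Lambda}\Big)^{k-1}+P\big(D(x_0)>u^*/2\big).$$

In particular, (10) holds asymptotically if DEA is consistent at $x_0$ and the densities are equicontinuous and uniformly positive at zero.

With $k$ of order $m\log(n+\ell)$, where $\ell$ is the number of inequalities defining $W$, the same margin encloses the entire technology. In (E1) and (E2), $\ell\le m+1$.

**Theorem 4.** *In the affine case, under Assumption 1,*

$$P\big(\hat f(x)\le f(x)\le\hat f(x)+\varepsilon(x)\ \ \forall x\in\mathbb R^m\big)\ge1-\binom{n+\ell}{m+1}2^{m+1-k}.\tag{13}$$

**Proof.** See Appendix A. □

## 5. The Size of the Margin

This section compares the margin with the best possible error bounds. One might hope to obtain a much shorter interval by centering it at a better estimator than DEA. The next theorem rules this out.

**Theorem 5.** *Fix the positions. Let $I\subseteq[-\infty,\infty]$ be a data-dependent interval with $P(f(x_0)\in I)\ge1-\alpha$ for all admissible frontiers and all distributions satisfying Assumption 1. Then, for each of these frontiers and distributions,*

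$$P\big(\hat f(x_0)\in I\big)\ge1-\alpha\qquad\text{and}\qquad P\big([\hat f(x_0),f(x_0)]\subseteq I\big)\ge1-2\alpha.$$

**Proof.** Apply Lemma 2 with $\mathcal H_0=\mathcal H$, so that $g=\hat f$. Given $Z$, the data follow model (2) with the admissible frontier $\hat f$. The inefficiencies are zero on $J$ and equal to $r_i$ elsewhere, so Assumption 1 holds. Hence, $P(\hat f(x_0)\in I\mid Z)\ge1-\alpha$. Taking expectations gives the first claim, and a union bound gives the second. □

To bound our margin from above for arbitrary positions, we group the positions so that every enveloping hyperplane has nearly the same slack throughout each group.

**Lemma 3.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be concave and 1-Lipschitz for the $l_\infty$ norm, and let $0<\eta\le1$. The cube $[-1,1]^m$ can be partitioned into at most $C^m\eta^{-m/2}$ sets such that, for $x,x'$ in the same set and every affine function $a\ge\varphi$,*

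$$a(x')-\varphi(x')+\eta\le\tfrac87\big(a(x)-\varphi(x)+\eta\big).\tag{14}$$

**Proof.** See Appendix A. □

We say that $u$ has *hazard rate at least one* if $P(u>s+t)\le e^{-t}P(u>s)$ for all $s,t\ge0$.

**Theorem 6.** *Consider (E2) with $m\ge1$ and positions in $[-1,1]^m$.*

*(i) For every dataset and every $\eta\in(0,1]$, at most $kC^m\eta^{-m/2}$ of the DMUs with $\hat u_i\le\eta$ have $\varepsilon(x_i)>3\eta$.*

*(ii) If the $u_i$ are independent with hazard rate at least one, then, for all positions and all admissible frontiers,*

$$E\,\frac1n\sum_{i=1}^n\min\{1,\varepsilon(x_i)\}\le C\Big(\frac kn\Big)^{2/(m+2)}.\tag{15}$$

*(iii) Let the positions be independent and uniform, and let the $u_i$ be known to be independent standard exponential variables. Suppose that intervals $I_i$ satisfy $P(f(x_i)\in I_i\mid x_1,\dots,x_n)\ge3/4$ for all admissible $f$. Then, for some admissible $f$, their lengths satisfy*

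$$E\,\frac1n\sum_{i=1}^n\min\{1,|I_i|\}\ge c\,n^{-2/(m+2)}.$$

**Proof.** See Appendix A. □

Part (i) gives a statistical meaning to the classification of DMUs by a margin. Apart from a number of exceptions that does not grow with $n$, every DMU within $\eta$ of the DEA frontier receives an upper confidence bound of at most $4\eta$ on its true inefficiency. Parts (ii) and (iii) show that knowing the distributions exactly would improve the worst-case average length by at most an absolute factor, for fixed $k\ge3$.

## 6. Discussion

Our results separate two questions raised by [4]. As an estimator, DEA can be improved. Theorem 2 gives nearly parametric rates whenever a simple class contains the frontier. For instance, including the Cobb–Douglas functions among the classes gives an error of order $m\log n/n$ in the scenarios of [4], whereas the pointwise rate of DEA at a smooth, strictly concave frontier is $n^{-2/(m+2)}$ [9]. However, this improvement cannot be certified from the production axioms and Assumption 1. By Theorem 5, any valid interval is with high probability at least as long as the error of DEA.

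The approach has limitations. Like DEA, it assumes that there is no measurement noise. Minimizing (6) over polyhedral classes is not a convex problem, although selection from a finite list is easy. The margin requires $n$ linear programs for each DMU, and it may be conservative, or even infinite, in small samples and at extreme positions. Theorem 5 uses the full breadth of Assumption 1, including atoms at zero, while Theorem 6(iii) does not. Finally, we have not optimized the constants, and we report no simulations.

## 7. Conclusions and Future Work

The assumption that makes DEA a maximum likelihood estimator also supports a finite-sample theory. It gives an SRM rule for the true frontier with the optimal approximation factor, and confidence intervals for efficiency scores that require no smoothness, resampling or knowledge of the convergence rate.

Three problems remain open: removing the logarithms from Corollary 1(ii), finding a tractable relaxation of (6) with the same guarantee, and allowing a controlled amount of noise.

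## Appendix A

**Proof of Theorem 2.** Fix a non-random $g^\circ\in G$ and write $\gamma^\circ=\gamma(g^\circ)$. As $h$ ranges over $G_j$, each of the three families

$$\{h(x)<y\},\qquad\{h(x)<(y+g^\circ(x))/2\},\qquad\{h(x)>2g^\circ(x)-y\}$$

has VC dimension at most $V_j$. Apply (1) to each with confidence parameter $\delta/(3j(j+1))$. With probability at least $1-\delta$, both inequalities in (1) then hold for $A(h)$, $B(g^\circ,h)$ and $B(h,g^\circ)$, with additive term $\gamma(h)$, for all $h\in G$. We work on this event.

By the left inequality in (5), for every $h\in G$,

$$B_n(g^\circ,h)\le\tau\big(2A(h)+L^+(g^\circ)\big)+\gamma(h)\le2\tau^2A_n(h)+5\gamma(h)+\tau L^+(g^\circ).$$

Together with $A_n(g^\circ)\le\tau A(g^\circ)+\gamma^\circ$, this gives

$$R(g^\circ)\le\tau L(g^\circ)+3\gamma^\circ.\tag{A1}$$

Next, use the right inequality in (5), and take $h=g^\circ$ in (6). For every $g\in G$,

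$$\begin{aligned}L(g)&\le A(g)+B(g,g^\circ)+2L^+(g^\circ)\\&\le\tau\big(A_n(g)+B_n(g,g^\circ)+2\gamma(g)\big)+2L^+(g^\circ)\\&\le\tau R(g)+2\tau^3A_n(g^\circ)+5\tau\gamma^\circ+2L^+(g^\circ)\\&\le\tau R(g)+2\tau^4L(g^\circ)+26\gamma^\circ.\end{aligned}$$

Take $g=\hat g$. Since $R(\hat g)\le R(g^\circ)+1/n$ and $2/n\le\gamma^\circ$, (A1) gives $L(\hat g)\le3\tau^4L(g^\circ)+33\gamma^\circ$. Finally, let $g^\circ$ run through a sequence along which this bound decreases to its infimum. □

**Proof of Proposition 1.** (i) Let $x$ be uniform on $2N$ positions. Let $g_1$ equal 0 on half of them and 1 on the others, and let $g_2=1-g_1$. We use the three types of position in Table A1.

**Table A1.** Types of position and conditional errors.

| Type | $f(x)$ | $u$ | Error if $g(x)=0$ | Error if $g(x)=1$ |
|---|---|---|---|---|
| I | 1 | uniform on $[0,2]$ | 1/2 | 0 |
| II | 0 | uniform on $[0,1]$ | 0 | 1 |
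| III | $v\in(0,1)$ | 0 | 1 | 1 |

In scenario $j$, we draw a distribution at random. Positions with $g_j=1$ have type I. Each other position independently has type II or III with equal probabilities, with its own uniform $v$. Then $L(g_{3-j})=3/4$, and $L(g_j)\to1/4$ in probability as $N\to\infty$.

Averaged over this draw, levels observed at distinct positions are independent and uniform on $[-1,1]$ in both scenarios. The probability that the sample repeats a position tends to zero. Hence, in one scenario $j$, the rule selects $g_{3-j}$ with probability at least $1/2-o(1)$. For large $N$, some realization of that scenario has both required properties.

(ii) Take a minimum of $K$ affine functions with slopes in the interior of $W$, each being the unique minimum on some open set. Choose $m+1$ affinely independent positions in each of these sets. All small perturbations of the values at these $N=K(m+1)$ positions are realized in $G_K$. Choose one of two such values at each position, independently and uniformly, and let $u=0$.

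Give probability $1/n$ to each of $N-1$ positions and the remaining mass to the last one. Each of the former is absent from the sample with probability $(1-1/n)^n\ge1/4$. Its value is then estimated incorrectly with probability at least $1/2$. The expected error, averaged over $f$, is thus at least $(N-1)/(8n)$. □

**Proof of Lemma 2.** Every $a\in\mathcal H$ with $a\ge f$ lies in $\mathcal E_0$, so $g\le f$. For $I\subseteq\{1,\dots,n\}$, let

$$\mathcal E_I=\{a\in\mathcal H_0:a(x_j)\ge y_j\ \ \forall j\in I\},\qquad g_I=\inf\mathcal E_I.$$

We claim that $\mathcal E_J=\mathcal E_0$. If $a\in\mathcal E_J\setminus\mathcal E_0$, then $s=\max_i(y_i-a(x_i))$ is positive and is attained at some $i\notin J$. But $a+s$ belongs to $\mathcal E_0$ and passes through $(x_i,y_i)$, which forces $i\in J$. This contradiction proves the claim, so $Z$ determines $\mathcal E_0$.

For each fixed $I$, we now have

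$$\{J=I\}=\{y_j=g_I(x_j)\ \ \forall j\in I\}\cap\{y_i<g_I(x_i)\ \ \forall i\notin I\}.$$

The inclusion from left to right follows from the claim. Conversely, on the event on the right, the constraints outside $I$ are redundant, so $g=g_I$ and $J=I$.

The function $g_I$ depends only on $(y_j)_{j\in I}$. Given these values, the event $\{J=I\}$ is therefore either empty or the product of the separate conditions $u_i>e_i$, $i\notin I$. This proves the assertion about the conditional distribution. If $F_i$ is the distribution function of $u_i$, that of $r_i$ is $(F_i(e_i+r)-F_i(e_i))/(1-F_i(e_i))$ for $r\ge0$. Since $e_i\ge0$, it has the stated properties. □

**Proof of Theorem 4.** Suppose that the bound fails at some $x_0$, and let $D=D(x_0)\in(0,\infty)$. The polyhedron $\mathcal E\subset\mathbb R^{m+1}$ contains no line, so $\hat f(x_0)=a(x_0)$ for one of its vertices $a$. We have $\overline f_D\ge a+D$ and $\underline f_D\le f$. By (8), every index with $\varepsilon_i<D$ satisfies $a(x_i)<(f(x_i)+y_i)/2$.

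Put $d_i=f(x_i)-a(x_i)$. Then $u_i\ge d_i$ for all $i$, and $d_i\le u_i<2d_i$ for at least $k$ indices.

Every vertex solves $m+1$ linearly independent constraints with equality. Fix one of the at most $\binom{n+\ell}{m+1}$ such systems, and condition on the levels appearing in it. This determines its solution $a$ and all the $d_i$. For each remaining DMU, let

$$\xi_i=\begin{cases}0&\text{if }u_i<d_i,\\2&\text{if }d_i\le u_i<2d_i,\\1&\text{otherwise.}\end{cases}$$

These variables are independent. Assumption 1 gives $P(d_i\le u_i<2d_i)\le P(u_i<d_i)$, so $E\xi_i\le1$. Failure through this system implies $\prod_i\xi_i\ge2^{k-m-1}$. Markov's inequality and a union bound complete the proof. □

**Proof of Lemma 3.** Write $|\cdot|$ for volume. For affine $a\ge\varphi$, let $\sigma_a=a-\varphi+\eta$, and define the pseudo-metric

$$d(x,x')=\sup_a\big|\log\sigma_a(x)-\log\sigma_a(x')\big|.$$

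Put $\rho=\frac14\log\frac87$ and $\lambda=1-e^{-\rho}$. It suffices to bound the size $N$ of a subset of the cube with pairwise distances above $2\rho$. Indeed, the balls of radius $2\rho$ around a maximal such subset cover the cube, and each satisfies (14).

Define

$$\psi(x)=-\varphi(x)+\frac{\|x\|_2^2}{2m},\qquad s_w(x)=\psi(x)-w\cdot x-\min_z\big(\psi(z)-w\cdot z\big),$$

$$M_x=\{v:\psi(x+v)+\psi(x-v)-2\psi(x)\le\eta\},\qquad Q_x=\{w:s_w(x)\le\eta\}.$$

We compare the volumes of the sets $(x+\lambda M_x)\times Q_x$ with that of a set containing them all.

*Step 1: the sets are disjoint.* Let $\sigma$ be either $\sigma_a$ or $s_w+\eta$, and let $v\in M_x$. The function $\sigma$ is convex, is at least $\eta$, and satisfies $\sigma(x+v)+\sigma(x-v)\le2\sigma(x)+\eta$. Hence $\sigma(x\pm v)\le2\sigma(x)$, and convexity gives

$$(1-\lambda)\sigma(x)\le\sigma(x+\lambda v)\le(1+\lambda)\sigma(x).\tag{A2}$$

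Thus, $x+\lambda M_x$ lies within distance $\rho$ of $x$, and the sets belonging to our $N$ points are disjoint.

*Step 2: they lie in a small set.* Let $x$ be in the cube, let $w\in Q_x$, and let $v$ be the vector of signs of $w$. Then $\|w\|_1=w\cdot v\le\psi(x+v)-\psi(x)+\eta\le4$. By (A2), all our sets lie in

$$\Gamma=\{(x',w):\|w\|_1\le4,\ s_w(x')\le3\eta\}.$$

By strong convexity, each set $\{s_w\le3\eta\}$ lies in a Euclidean ball of radius $\sqrt{6m\eta}$. The unit Euclidean ball has volume at most $(2\pi e/m)^{m/2}$, so

$$|\Gamma|\le\frac{8^m}{m!}(12\pi e\eta)^{m/2}.$$

*Step 3: each set is large.* The set $Q_x$ is the $\eta$-subdifferential of $\psi$ at $x$. It is compact and convex, and has non-empty interior by strong convexity. Its support function is (Rockafellar [25], Section 23)

$$\max_{w\in Q_x}w\cdot v=\inf_{t>0}\frac{\psi(x+tv)-\psi(x)+\eta}t.$$

Let $w_0$ be a subgradient at $x$, and put $q(t)=\psi(x+tv)-\psi(x)-tw_0\cdot v\ge0$. The support function of $Q_x-Q_x$ at $v$ equals $p_++p_-$, where $p_\pm=\inf_{t>0}(q(\pm t)+\eta)/t\ge0$.

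If $p_++p_-<\eta$, only values $t>1$ matter in these infima. Since $q$ is convex and $q(0)=0$, it follows that $q(\pm1)\le p_\pm$, and so $v\in M_x$. Therefore, $M_x$ contains the interior of $\eta(Q_x-Q_x)^\circ$, where $\circ$ denotes the polar body.

Every origin-symmetric convex body $S\subset\mathbb R^m$ satisfies $|S||S^\circ|\ge c^m/m!$ (Bourgain and Milman [26]). Every convex body $Q$ satisfies $|Q-Q|\le4^m|Q|$ (Rogers and Shephard [27]). Consequently,

$$|\lambda M_x|\,|Q_x|\ge\frac{(c\lambda\eta/4)^m}{m!}.$$

Dividing the bound on $|\Gamma|$ by this quantity gives $N\le C^m\eta^{-m/2}$. □

**Proof of Theorem 6.** (i) The function $\hat f$ is finite, concave and 1-Lipschitz for the $l_\infty$ norm. Apply Lemma 3 to it, and group the DMUs accordingly. Write $\sigma_a=a-\hat f+\eta$.

Suppose that $x_0$ and $x_i$ are in the same group and that $\hat u_i\le\eta$. For a feasible solution of (9), we have $\sigma_a(x_0)=t+\eta\le\sigma_b(x_0)$. By (14),

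$$t\le\sigma_a(x_i)-\frac{\sigma_b(x_i)}2+\frac{\hat u_i-\eta}2\le\Big(\frac87-\frac7{16}\Big)(t+\eta)\le\frac34(t+\eta).$$

Hence $\varepsilon_i\le3\eta$. If a group contains $k$ DMUs with $\hat u_i\le\eta$, the margin is therefore at most $3\eta$ throughout that group. Every other group contains fewer than $k$ such DMUs, which proves (i).

(ii) Apply Lemma 2 with $\mathcal H_0=\mathcal H$ and condition on $Z$, which fixes the groups. The events $\{\hat u_i\le\eta\}$ are then independent, and each has probability at least $p=1-e^{-\eta}\ge\eta/2$.

Consider a group with $\nu\ge1$ members, and let $X_\nu$ be binomial with parameters $\nu$ and $p$. The expected number of its members with margin above $3\eta$ is at most

$$\nu P(X_\nu<k)\le\nu P(X_{\nu-1}<k)=\frac{E[X_\nu1\{X_\nu\le k\}]}p\le\frac{2k}\eta.$$

Sum over the groups and put $t=3\eta$. For $0<t\le1$, the expected fraction of DMUs with margin above $t$ is at most $(t_0/t)^{(m+2)/2}$, where $t_0=3(2kC^m/n)^{2/(m+2)}$. Integrating over $t$ bounds the left side of (15) by $t_0(1+2/m)\le3t_0$. This proves (ii), since $(2C^m)^{2/(m+2)}$ is bounded by an absolute constant.

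(iii) On the cube, let $f(x)=\sum_j\big(2x^{(j)}-(x^{(j)})^2\big)/(4m)$. Its gradients lie in $W$, so the infimum of its tangent planes extends it to an admissible frontier. Put $t=n^{-2/(m+2)}/(2\pi e)$.

Fix $i$ and the positions, and let $a$ be the tangent plane at $x_i$, lowered by $t$. The frontier $\min\{f,a\}$ is admissible and equals $f(x_i)-t$ at $x_i$. The total variation distance between the distributions of the data under the two frontiers is at most

$$\Delta=\sum_j\big(f(x_j)-a(x_j)\big)_+=\sum_j\Big(t-\frac{\|x_j-x_i\|_2^2}{4m}\Big)_+.$$

Under $f$, the interval $I_i$ thus contains both $f(x_i)$ and $f(x_i)-t$ with conditional probability at least $1/2-\Delta$.

A ball of radius $\sqrt{4mt}$ occupies at most a fraction $(2\pi et)^{m/2}$ of the cube. Hence,

$$E\Delta\le t+nt(2\pi et)^{m/2}\le\frac1{\pi e}<\frac14.$$

It follows that $P(|I_i|\ge t)\ge1/4$ for every $i$, which proves (iii). □
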